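# Convergence without Convexity of an Augmented Hamiltonian Algorithm for Three Classes of Control Problems

Claude

*Autonomous unpublished manuscript*

The Hamiltonian of a control problem with fixed time, free end point and compact control set is augmented by the *square* of the $L_1$-distance between successive controls. For sufficiently large bounded penalty weights and under Lipschitz assumptions, every sequence generated in this way has finite length in $L_1$ and converges to a control satisfying Pontryagin's minimum principle in three cases:

- subanalytic problems whose dynamics and running cost are linear in the state;
- subanalytic problems whose state solves finitely many regular equations, including nonlinear systems with discretized state;
- analytic Mayer problems with a single scalar nonlinearity, which is increasing in a scalar control.

Neither the control set nor the Hamiltonian has to be convex, and nothing is assumed about the limit. A polynomial example shows that some restriction on the state equation is necessary for every method satisfying a natural descent inequality.

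*Key words:* optimal control, augmented Hamiltonian, Pontryagin's minimum principle, convergence of sequences of controls, Kurdyka–Łojasiewicz inequality

*AMS subject classification:* 49M05, 49K15, 32B20

## 1. Introduction

Sakawa and Shindo [22] compute a new control by minimizing the Hamiltonian plus a quadratic penalty for the change of the control. They and Bonnans [5] obtained descent and asymptotic optimality properties. Flemmig and Poppe [11] asked for more: does the whole sequence of controls converge in norm to a control satisfying the minimum principle? To achieve this they took the $L_1$-norm as penalty.

Their sequences converge, but the limit need not satisfy the minimum principle. For large weights, inequality (5) of [11] and the Lipschitz continuity of the cost force $u^k=u^{k-1}$, whatever the initial control is. Thus assertion 4 of Theorem 2 in [11] does not hold. Its proof omits the penalty from the optimality condition for $u^k$.

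We show that $L_1$ is nevertheless a suitable space. We square the norm, which amounts to using the penalty of [11] with a weight proportional to the length of the step. The main result is a gradient inequality in the $L_1$-metric (Theorem 2) for the three classes named above and defined in Section 2. It gives convergence of the whole sequence to an extremal, with a bound on the length that is independent of the initial control (Theorem 3). The convexity assumptions of [11] are dropped, so finite control sets are included. No second order condition and no assumption on switching points or singular arcs is made. The first class is the subanalytic part of the setting of Neustadt's existence theorem [19]. Theorem 4 shows that the conclusion fails for general polynomial systems, even with a box as control set and a Hamiltonian affine in the control.

For nonconvex problems, the methods of Mayne and Polak [17] and the $L_1$ trust-region method for binary controls [12, 16] give asymptotic stationarity or statements on accumulation points. The latter method is the closest to ours, and both are relatives of greedy coordinate descent. Natemeyer and Wachsmuth [18] prove $L_1$-convergence of a proximal gradient method for integer controls, but its fixed points need not satisfy the minimum principle. Coron, Deng and Zhang [9] obtain convergent subsequences for finite control sets when the limiting Hamiltonian has a unique optimizer almost everywhere. Scagliotti [23] proves convergence of a gradient flow for analytic problems with quadratic control cost and no control constraints. In the $L_2$-metric a nonconvex polynomial integrand can destroy convergence, as Park and Pego [21] showed for a flow with one integral constraint.

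Our proofs use several known ideas. We follow a curve of points of nearly least slope, as in [14, 4]. We represent integrals of set-valued maps by lexicographic selections, as in [20, 13]. Switching points are counted in the manner of Sussmann [24], and the summation in Theorem 3 is that of [1, 2].

## 2. Problem

Let $U\subset\mathbf R^m$ be nonempty and compact, $T=[t_0,t_1]$, and let $U_{ad}$ be the set of measurable maps $u:T\to U$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_1$-norm. The problem is to minimize over $U_{ad}$

$$J(u)=\int_T L(x,u,t)\,dt+g(x(t_1)),\qquad \dot x=f(x,u,t),\quad x(t_0)=x_0. \tag{1}$$

We use the following **Hypotheses**.

**(H1)** $f,L$ are continuous and are differentiable in $x$. The functions $f,L,f_x,L_x$ and $\nabla g$ are Lipschitz in $(x,u)$ on bounded sets, uniformly in $t$.

**(H2)** The states $x_u$, $u\in U_{ad}$, exist on $T$ and are uniformly bounded.

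Let $H=L+\lambda\cdot f$, and let $\lambda_u$ solve $\dot\lambda=-H_x(x_u,u,\lambda,t)$, $\lambda(t_1)=\nabla g(x_u(t_1))$. We put

$$h_u(t,w)=H(x_u(t),w,\lambda_u(t),t),\qquad w\in U .$$

We also treat problems whose state is a vector $y$ in a closed ball $Y\subset\mathbf R^N$:

$$J(u)=G(y),\qquad y=\int_T b(t,u(t),y)\,dt. \tag{2}$$

Here $T$ may be any compact set of positive Lebesgue measure in a Euclidean space. For (2) the hypotheses are as follows.

**(H3)** $b$ is bounded, measurable in $t$ and differentiable in $y$. The functions $b,b_y,\nabla G$ are Lipschitz in $(u,y)\in U\times Y$, uniformly in $t$.

**(H4)** The equation in (2) has exactly one solution $y_u\in Y$, and $u\mapsto y_u$ is Lipschitz for $\|\cdot\|$. With $Z_u=\int_T b_y(t,u,y_u)\,dt$, the matrices $I-Z_u$ have uniformly bounded inverses.

In this case the costate $p_u$ and the Hamiltonian are defined by

$$p_u=\nabla G(y_u)+Z_u^{\top}p_u,\qquad h_u(t,w)=p_u\cdot b(t,w,y_u).$$

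Throughout, (H1), (H2) are assumed for problem (1), and (H3), (H4) for problem (2). In both cases $h_u(t,\cdot)$ is Lipschitz, uniformly in $u$ and $t$. Let $s(u)$ be the least number $s\ge0$ such that

$$h_u(t,u(t))\le h_u(t,w)+s\,|w-u(t)|\quad\text{for all } w\in U,\ \text{a.e. on }T. \tag{3}$$

The equation $s(u)=0$ is Pontryagin's minimum principle, with a global minimum over $U$. A control satisfying it is called an *extremal*.

**Algorithm:**

*Step 1:* Choose $u^0\in U_{ad}$ and positive numbers $\varepsilon_k$. Put $k=1$.

*Step 2:* Compute the state and the costate of $u^{k-1}$.

*Step 3:* Choose as $u^k$ any minimizer over $v\in U_{ad}$ of

$$\int_T h_{u^{k-1}}(t,v(t))\,dt+\frac1{2\varepsilon_k}\|v-u^{k-1}\|^2 .$$

*Step 4:* Increase $k$ by one and return to Step 2.

"Subanalytic" always means globally subanalytic [10]. Semialgebraic sets and functions are subanalytic, and so are restrictions of analytic functions to compact boxes. For functions of $x$ we require the property only on every ball. "Analytic" means real analytic on a neighbourhood of the domain. We consider three classes.

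**(I)** Problem (1) with $f=A(t)x+f_0(u,t)$ and $L=a(t)\cdot x+L_0(u,t)$, where $A,a$ are analytic and $U,f_0,L_0,g$ are subanalytic.

**(II)** Problem (2) with subanalytic $T,U,b,G$.

**(III)** Problem (1) with $L=0$, $\{-1,1\}\subset U\subset[-1,1]$ and

$$f=A(t)x+B(t)\varphi(x,u,t),$$

where $\varphi$ is scalar and $A,B,\varphi,g$ are analytic. We require $\varphi_u>0$ on $\mathbf R^n\times[-1,1]\times T$, and (H2) for all controls with values in $[-1,1]$.

Class (III) covers equations $\xi^{(n)}=\varphi(\xi,\dots,\xi^{(n-1)},u,t)$ under these conditions, for instance the forced pendulum.

Class (I) is contained in (II). Indeed, after adding the running cost as a state we have $L=0$. If $\Phi$ is the transition matrix of $A$, take $G=g$ and

$$b=\Phi(t_1,t)f_0(u,t)+|T|^{-1}\Phi(t_1,t_0)x_0 .$$

The two Hamiltonians then differ by a term independent of $w$.

Class (II) also contains every nonlinear problem (1) with subanalytic data once its state, but not its control, is discretized. Again reduce to $L=0$. For a partition $t_0=a_0<\dots<a_l=t_1$ let

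$$x_j=x_0+\sum_{i<j}\int_{a_i}^{a_{i+1}}f(x_i,u(t),t)\,dt,\qquad y=(x_1,\dots,x_l),\quad G(y)=g(x_l).$$

This system is strictly block triangular, so (H4) holds for every partition if $Y$ is large enough.

**Lemma 1:** *For problems (1) and (2) there is $C>0$ such that for all $u,v\in U_{ad}$, with $d=\|v-u\|$:*

(i) $\ \big|J(v)-J(u)-\int_T[h_u(t,v(t))-h_u(t,u(t))]\,dt\big|\le Cd^2$;

(ii) *$h_v(t,\cdot)-h_u(t,\cdot)$ is Lipschitz on $U$ with constant $Cd$.*

**Proof:** Consider (1). By Gronwall's lemma the costates are uniformly bounded, and $\delta=x_v-x_u$ and $\lambda_v-\lambda_u$ are $O(d)$ uniformly on $T$. Integration by parts gives

$$J(v)-J(u)=\int_T\big[H(x_v,v,\lambda_u,t)-H(x_u,u,\lambda_u,t)-H_x(x_u,u,\lambda_u,t)\cdot\delta\big]dt+O(d^2).$$

The integrand differs from $h_u(t,v(t))-h_u(t,u(t))$ by $O(d^2+d\,|v(t)-u(t)|)$. This proves (i). The difference $h_v-h_u$ is the mean of $H_x\cdot\delta+f\cdot(\lambda_v-\lambda_u)$ over the segment from $(x_u,\lambda_u)$ to $(x_v,\lambda_v)$. Since $H_x$ and $f$ are Lipschitz in the control, (ii) follows.

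For (2) put $\delta=y_v-y_u=O(d)$. Then

$$(I-Z_u)\delta=\int_T[b(t,v,y_u)-b(t,u,y_u)]\,dt+O(d^2).$$

Multiplication by $p_u$ turns the left side into $\nabla G(y_u)\cdot\delta$ and gives (i). Further, $Z_v-Z_u$ and $p_v-p_u$ are $O(d)$, so (ii) follows as before. ∎

## 3. Existence of the iterates

We use the theorem of Lyapunov and Aumann, combined with measurable selection [3, 6]. Let $F(t)\subset U$ be a measurable family of nonempty compact sets. Let $\bar b(t,w)\in\mathbf R^q$ be bounded, measurable in $t$ and continuous in $w$. Then

$$\Big\{\int_T\bar b(t,v(t))\,dt:\ v\in U_{ad},\ v(t)\in F(t)\text{ a.e.}\Big\}\ \text{ is convex and compact.} \tag{4}$$

**Lemma 2:** *Step 3 has a solution. Write $u=u^{k-1}$. A control $v\in U_{ad}$ is a solution if and only if, with $\mu=\|v-u\|/\varepsilon_k$,*

$$v(t)\ \text{ minimizes }\ h_u(t,w)+\mu|w-u(t)|\ \text{ over } w\in U,\ \text{ a.e. on } T. \tag{5}$$

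**Proof:** By (4) the pairs $(\int_T h_u(t,v)\,dt,\ \|v-u\|)$, $v\in U_{ad}$, form a compact convex set. Step 3 minimizes on it the convex function $(a,d)\mapsto a+d^2/(2\varepsilon_k)$, so a minimizer exists. A pair $(a^*,d^*)$ is a minimizer exactly when it minimizes the linear function $a+(d^*/\varepsilon_k)d$ on this set. This is the integrated form of (5). The pointwise form follows by replacing $v$, on arbitrary measurable sets, by constants from a countable dense subset of $U$. ∎

Thus Step 3 is a pointwise minimization together with one scalar equation for the weight $\mu$.

## 4. Estimates for one step

We write $d_k=\|u^k-u^{k-1}\|$ and $J_k=J(u^k)$.

**Theorem 1:** *Let $\varepsilon_k\le1/(2C)$, with $C$ from Lemma 1. Then for problems (1) and (2)*

$$J_{k-1}-J_k\ge\frac{d_k^2}{2\varepsilon_k},\qquad s(u^k)\le\frac{3d_k}{2\varepsilon_k}. \tag{6}$$

**Proof:** Compare $u^k(t)$ with $w=u^{k-1}(t)$ in (5) and integrate. Lemma 1(i) gives $J_k-J_{k-1}\le-(1/\varepsilon_k-C)d_k^2$. Next, (5) and the triangle inequality yield

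$$h_{u^{k-1}}(t,u^k(t))\le h_{u^{k-1}}(t,w)+\frac{d_k}{\varepsilon_k}|w-u^k(t)|\qquad(w\in U).$$

By Lemma 1(ii), $s(u^k)\le(1/\varepsilon_k+C)d_k$. ∎

## 5. A gradient inequality in $L_1$

Two controls can be joined by a path in $U_{ad}$ that is continuous in $L_1$: replace one by the other on a continuously growing set. Hence $R=J(U_{ad})$ is a bounded interval.

**Theorem 2:** *Let the problem belong to class (I), (II) or (III). Then there is a function $\psi:R\to[0,\infty)$, monotone on each piece of a finite partition of $R$ into intervals and points, such that*

$$s(u)\ge\psi(J(u))\quad\text{for all }u\in U_{ad},\qquad \int_R\frac{dr}{\psi(r)}<\infty. \tag{7}$$

By "definable" we mean definable in the o-minimal structure $\mathbf R_{\mathrm{an,exp}}$, which contains the subanalytic sets and the logarithm. We need the following facts. For (a)–(c) see [10], and for (d) see [8] and [7, Theorem 1.3].

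(a) First order formulas built from subanalytic (definable) sets describe subanalytic (definable) sets.

(b) A definable family of nonempty sets has a definable selection.

(c) Outside a finite set, a definable real function of one variable is piecewise $C^1$ and monotone. In a definable family the number of pieces is bounded. Hence a uniformly bounded definable family has uniformly bounded variation.

(d) If a subanalytic function of $(t,\pi)$ is integrable in $t$ for every $\pi$, its integral is a definable function of $\pi$.

**Proof of Theorem 2 for classes (I) and (II):** It suffices to treat (II). Put

$$\psi(r)=\inf\{s(u):\ u\in U_{ad},\ J(u)=r\}.$$

*1. A finite-dimensional family of controls.* For $\pi=(y,p,s)\in Y\times\mathbf R^N\times[0,\infty)$ let

$$F(t,\pi)=\{v\in U:\ p\cdot b(t,v,y)\le p\cdot b(t,w,y)+s|w-v|\ \text{ for all }w\in U\}.$$

This set is compact. It is nonempty because it contains the minimizers of $p\cdot b(t,\cdot,y)$. Let $\bar b=(b,b_y)$, with values in $\mathbf R^q$, $q=N+N^2$. By (4) the set

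$$K(\pi)=\Big\{\int_T\bar b(t,u(t),y)\,dt:\ u(t)\in F(t,\pi)\text{ a.e.}\Big\}$$

is convex and compact.

For an orthogonal $q\times q$ matrix $Q$, let $v(t,\pi,Q)$ be the point $v\in F(t,\pi)$ at which $(Q\bar b(t,v,y),v)$ is lexicographically largest. This function is subanalytic by (a). By (d),

$$S(\pi,Q)=\int_T\bar b(t,v(t,\pi,Q),y)\,dt$$

is definable.

Integration preserves the lexicographic order. Therefore $S(\pi,Q)$ is the point $z\in K(\pi)$ with lexicographically largest $Qz$. Every extreme point of $K(\pi)$ arises in this way: take as first row of $Q$ the outer normal of a supporting hyperplane at that point, and continue by induction inside the hyperplane. By the theorems of Minkowski and Carathéodory, $K(\pi)$ consists exactly of the convex combinations of $q+1$ points $S(\pi,Q_j)$.

*2. The function $\psi$ is definable.* We claim that a control with $J(u)=r$ and $s(u)\le s$ exists if and only if there are $y\in Y$, $p$, $Z$, orthogonal matrices $Q_0,\dots,Q_q$ and weights $c_j\ge0$ with sum 1 such that

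$$(y,Z)=\sum_{j=0}^q c_jS(y,p,s,Q_j),\qquad p=\nabla G(y)+Z^\top p,\qquad G(y)=r. \tag{8}$$

Given $u$, take $(y,p,Z)=(y_u,p_u,Z_u)$ and use (3) and part 1. Conversely, (8) gives $(y,Z)\in K(y,p,s)$, so this point is produced by some control $u$ with $u(t)\in F(t,y,p,s)$ a.e. By (H4) we get successively $y=y_u$, $Z=Z_u$ and $p=p_u$. This proves the claim. Hence $\psi$ is definable, and it is piecewise monotone by (c).

*3. A curve of bounded length.* For $r\in R$ and $0<\eta\le1$, system (8) is solvable with $s=\psi(r)+\eta$. By (b) we can choose a solution depending definably on $(r,\eta)$. Suppressing $\eta$, put

$$v_j(t,r)=v\big(t,y(r),p(r),\psi(r)+\eta,Q_j(r)\big).$$

The functions $v_j(t,\cdot)$ and $c_j$ form bounded definable families with parameters $(t,\eta)$. By (c) their variations are bounded independently of $t$ and $\eta$.

Let $D=|T|\operatorname{diam}U$. Let $\omega(r)$ be the variation on $R\cap(-\infty,r]$ of the curve $r\mapsto(v_j(\cdot,r),c_j(r))_{j}$, measured by $\sum_j(\|v_j\|+D|c_j|)$. Integrating the bound on the variations over $t$, we see that $\omega$ is nondecreasing and $0\le\omega\le V$, with $V$ independent of $\eta$.

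*4. Differentiation along the curve.* Let $\tilde r<r$, and mark values at $\tilde r$ by a tilde. By (8) and (H3),

$$y-\tilde y=\Delta+\tilde Z(y-\tilde y)+O(|y-\tilde y|^2), \tag{9}$$

where, since $\sum_j(c_j-\tilde c_j)=0$,

$$\Delta=\sum_j\tilde c_j\int_T[b(t,v_j,y)-b(t,\tilde v_j,y)]\,dt+\sum_j(c_j-\tilde c_j)\int_T[b(t,v_j,y)-b(t,v_0,y)]\,dt .$$

All the points $v_j(t,r)$ lie in $F(t,y,p,s)$. Therefore

$$p\cdot[b(t,v_j,y)-b(t,\tilde v_j,y)]\le s|v_j-\tilde v_j|,\qquad \big|p\cdot[b(t,v_j,y)-b(t,v_0,y)]\big|\le s\operatorname{diam}U,$$

and so $p\cdot\Delta\le s\,(\omega(r)-\omega(\tilde r))$.

At almost every $r$ the functions $y$ and $\omega$ are differentiable and $Z$ is continuous. At such a point multiply (9) by $p$, divide by $r-\tilde r$ and let $\tilde r\uparrow r$. Using (8) we obtain

$$1=\nabla G(y)\cdot y'(r)=p\cdot(I-Z)y'(r)\le(\psi(r)+\eta)\,\omega'(r).$$

Thus $\int_R dr/(\psi(r)+\eta)\le V$. Letting $\eta\downarrow0$ gives (7). ∎

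For class (III) we need a bound on zeros of the kind used in [24].

**Lemma 3:** *Let $M(t)$ be a measurable $l\times l$ matrix function with $|M|\le M_0$, $M_{i,i+1}=1$ and $M_{ij}=0$ for $j>i+1$. There is $\tau>0$, depending only on $l$ and $M_0$, such that the following holds on every interval $[\alpha,\beta]$ of length at most $\tau$. The first component of any solution of $\dot\zeta=M\zeta$ vanishes identically or has fewer than $l$ zeros. If $\zeta(\alpha)=(1,0,\dots,0)$, it lies between $1/2$ and $2$.*

**Proof:** For small $\tau$ the fundamental matrix $\Psi$ with $\Psi(\alpha)=I$ stays close to $I$. This gives the last assertion. It also gives a factorization $\Psi=PX$ with Lipschitz factors, where $P$ is lower triangular with positive diagonal and $X$ is upper triangular with unit diagonal. Then

$$\dot XX^{-1}=P^{-1}MP-P^{-1}\dot P .$$

The left side is strictly upper triangular. The right side vanishes above the first superdiagonal, and on that diagonal it has the continuous entries $\gamma_i=P_{i+1,i+1}/P_{ii}>0$. So $\chi=P^{-1}\zeta$ satisfies $\dot\chi_i=\gamma_i\chi_{i+1}$ for $i<l$, and $\dot\chi_l=0$.

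If $\zeta_1=P_{11}\chi_1$ has $l$ zeros, Rolle's theorem gives a zero of every $\chi_i$. Then $\chi_l,\dots,\chi_1$ vanish identically, one after the other. ∎

**Proof of Theorem 2 for class (III):**

*1. Switching functions.* Along any control with values in $[-1,1]$ the costate equation reads

$$\dot\lambda=-A^\top\lambda-\sigma\varphi_x,\qquad\sigma=\lambda\cdot B .$$

Put $B_1=B$, $B_{j+1}=\dot B_j-AB_j$ and $\zeta_j=\lambda\cdot B_j$. Then $\zeta_1=\sigma$ and

$$\dot\zeta_j=\zeta_{j+1}-(\varphi_x\cdot B_j)\zeta_1 .$$

The analytic functions on the compact interval $T$ form a principal ideal ring. Hence some $B_{l+1}$ is a combination of $B_1,\dots,B_l$ with analytic coefficients. So Lemma 3 applies to $\sigma$, with $l$ and $\tau$ independent of the control.

Let $e_1,\dots,e_q$ be a basis of the span of the components of $\Phi(t_0,t)B(t)$, where $\Phi$ is the transition matrix of $A$. Let $e_0$ be an analytic function outside this span. The system enlarged by the equations $\dot z_i=e_i(t)\varphi$, $0\le i\le q$, has the same form as the original one. From now on $l$ is the larger and $\tau$ the smaller of the constants for the two systems.

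*2. Replacement on a short interval.* Let $u\in U_{ad}$ and $[\alpha,\beta]\subset T$, $0<\beta-\alpha\le\tau$. Start the enlarged system at $(x_u(\alpha),0)$ and admit controls with values in $[-1,1]$. Minimize $z_0(\beta)$ under the condition that $z_1(\beta),\dots,z_q(\beta)$ have the values produced by $u$. By variation of constants, this condition implies $x(\beta)=x_u(\beta)$.

The velocity sets are segments, so Filippov's theorem [6] provides a minimizer $v$. By the minimum principle [6] there is $(p_0,\dots,p_q)\ne0$ such that $v(t)$ minimizes $\hat\sigma(t)\varphi(x(t),\cdot,t)$, where

$$\hat\sigma=\lambda\cdot B+\sum_i p_ie_i,\qquad \dot\lambda=-A^\top\lambda-\hat\sigma\varphi_x,\qquad\lambda(\beta)=0 .$$

If $\hat\sigma\equiv0$, then $\lambda\equiv0$ and $\sum p_ie_i\equiv0$, which is impossible. By part 1, $\hat\sigma$ has fewer than $l$ zeros. Hence $v=-\operatorname{sign}\hat\sigma$ has fewer than $l$ switching points and steers $x_u(\alpha)$ to $x_u(\beta)$.

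*3. Replacement on $T$.* Put $s=s(u)$ and $\sigma_u=\lambda_u\cdot B$. Let $\gamma>0$ be a lower bound of $\varphi_u$ for $x$ in a ball containing all states. By (3) with $w=\pm1$, we have $u=-\operatorname{sign}\sigma_u$ a.e. where $|\sigma_u|>s/\gamma$.

Divide $T$ into a fixed number of closed intervals of length at most $\tau$. On each of them let $\rho\in[1/2,2]$ be the first component of the special solution in Lemma 3, for the linear system satisfied by $(\lambda_u\cdot B_j)_j$. Each of the functions $\sigma_u\pm2s\rho/\gamma$ vanishes identically or has fewer than $l$ zeros. So the set where $|\sigma_u|\le2s\rho/\gamma$ consists of at most $2l$ closed intervals and points.

Let $E$ be the union of all these sets. Then $|\sigma_u|\le4s/\gamma$ on $E$ and $|\sigma_u|>s/\gamma$ outside $E$. Apply part 2 on each of the intervals making up $E$. We obtain a control $v$ with values $\pm1$ and at most $\nu$ switching points, all in $E$, where $\nu$ is independent of $u$. Moreover $(x_v,v)=(x_u,u)$ a.e. outside $E$, and $x_v(t_1)=x_u(t_1)$. In particular $J(v)=J(u)$.

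The difference $\delta=\lambda_v-\lambda_u$ satisfies $\delta(t_1)=0$ and

$$\dot\delta=-A^\top\delta-(\delta\cdot B)\varphi_x(x_v,v,t)-\sigma_u\,[\varphi_x(x_v,v,t)-\varphi_x(x_u,u,t)].$$

The last term vanishes outside $E$ and is $O(s)$ on $E$. By Gronwall's lemma $\delta=O(s)$. Hence $\sigma_v=O(s)$ at every switching point of $v$, uniformly in $u$.

*4. Switching times as variables.* Fix an initial sign and a number $1\le j\le\nu$. The cost of the bang-bang control with switching times $t_0\le\tau_1\le\dots\le\tau_j\le t_1$ is a function $P(\tau_1,\dots,\tau_j)$ that is analytic near this compact simplex. At the switching times of $v$,

$$\Big|\frac{\partial P}{\partial\tau_i}\Big|=|\sigma_v(\tau_i)|\,\big[\varphi(x_v(\tau_i),1,\tau_i)-\varphi(x_v(\tau_i),-1,\tau_i)\big]=O(s).$$

By Łojasiewicz's inequality [15], each point $\tau^*$ has a neighbourhood on which $|\nabla P|\ge c|P-P(\tau^*)|^\kappa$ for some $c>0$ and $\kappa\in(0,1)$. By compactness there are a finite set $R_0$ and common constants $c,\kappa$ such that $|\nabla P|\ge c\operatorname{dist}(P,R_0)^\kappa$ on all these simplices. Add to $R_0$ the costs of the constant controls $\pm1$. Since $J(v)=J(u)$, we get (7) with $\psi(r)=c'\operatorname{dist}(r,R_0)^\kappa$ for some $c'>0$. ∎

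## 6. Convergence of the controls

**Theorem 3:** *Let the problem belong to class (I), (II) or (III), and let $0<\varepsilon_*\le\varepsilon_k\le1/(2C)$. For every sequence $(u^k)$ generated by the algorithm the following holds.*

1. *$\sum_k\|u^k-u^{k-1}\|\le\Lambda$, where $\Lambda$ depends only on the problem and on $\varepsilon_*$.*
2. *The sequence converges in $L_1$ and almost everywhere to some $\hat u\in U_{ad}$, and $J(u^k)\downarrow J(\hat u)$. If $U$ is finite, then $u^k(t)$ is eventually constant for almost every $t$.*
3. *The limit $\hat u$ satisfies Pontryagin's minimum principle. In class (I) with convex $g$ it is globally optimal.*

*Moreover, $J$ takes only finitely many values on the set of all extremals.*

**Proof:** 1. Put $C_1=3/(2\varepsilon_*)$. By (6) and (7),

$$Cd_k^2\le J_{k-1}-J_k,\qquad \psi(J_k)\le C_1d_k .$$

Let the partition in Theorem 2 have $n_0$ pieces. Since $(J_k)$ is monotone, all but at most $n_0$ indices $k\ge1$ satisfy $k\ge2$ and have $J_{k-1}$ and $J_k$ in the same piece. For such an index, $\psi\le C_1\max(d_{k-1},d_k)$ on $[J_k,J_{k-1}]$. With $\Delta_k=\int_{J_k}^{J_{k-1}}dr/\psi(r)$ we get

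$$Cd_k^2\le C_1\max(d_{k-1},d_k)\,\Delta_k .$$

Whichever term gives the maximum, it follows that

$$d_k\le\tfrac12d_{k-1}+\frac{C_1}{C}\Delta_k .$$

For the other indices we use $d_k\le D=|T|\operatorname{diam}U$. Summing up to any finite index and absorbing the terms $\frac12d_{k-1}$, we obtain

$$\sum_kd_k\le2n_0D+\frac{2C_1}{C}\int_R\frac{dr}{\psi(r)}=:\Lambda .$$

2. By assertion 1 the series $\sum_k|u^k(t)-u^{k-1}(t)|$ converges in $L_1$ and almost everywhere. The claims follow because $U$ is closed and $J$ is continuous.

3. By (3) and Lemma 1(ii), for almost every $t$ and all $w\in U$,

$$h_{\hat u}(t,u^k(t))\le h_{\hat u}(t,w)+\big(s(u^k)+C\|u^k-\hat u\|\big)|w-u^k(t)| .$$

Since $s(u^k)\le C_1d_k\to0$, passing to the limit gives $s(\hat u)=0$. In class (I) with convex $g$, the function $G$ is convex and $b$ is independent of $y$. Hence for every $v\in U_{ad}$

$$J(v)-J(\hat u)\ge\int_T[h_{\hat u}(t,v(t))-h_{\hat u}(t,\hat u(t))]\,dt\ge0 .$$

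Finally, the cost of any extremal is a zero of $\psi$. A piecewise monotone function that is nonnegative, and positive almost everywhere, has only finitely many zeros. ∎

## 7. A polynomial problem without convergence

The next example realizes with polynomial data an oscillating valley, like the one in the smooth counterexample of [1].

Let $T=[0,1]$ and $U=[-1,1]\times[0,1]\times[-1,1]$. Define

$$\xi'''=u_1,\quad \xi(0)=\xi'(0)=\xi''(0)=0,\qquad r=\int_0^1u_2\,dt,\qquad\theta=\int_0^1u_3\,dt,$$

$$J=W+r^{10},\qquad W=\int_0^1\big(r^2(\xi''+t)+\xi\big)^2dt+\big(\xi(1)+r^2-r^3\theta\big)^2. \tag{10}$$

Add three states with derivatives $(\xi''+t)^2$, $\xi(\xi''+t)$ and $\xi^2$. Then (10) is a problem (1) with eight states and polynomial data, satisfying (H1) and (H2). Its dynamics are quadratic in the state and affine in the control.

Put

$$\Gamma(u)=\int_0^1\big[h_u(t,u(t))-\min_{w\in U}h_u(t,w)\big]dt=\max_{v\in U_{ad}}J'(u)(u-v).$$

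We consider arbitrary sequences in $U_{ad}$ which satisfy, for some $c>0$,

$$J_{k-1}-J_k\ge c\,d_k\big(d_k+\Gamma(u^k)\big). \tag{11}$$

Since $\Gamma\le3s$, the sequences of Theorem 1 do so. The Sakawa–Shindo algorithm with penalty $|w-u(t)|^2/(2\varepsilon_k)$ coincides here with gradient projection. For small $\varepsilon_k$ it gives

$$J_{k-1}-J_k\ge\frac{\|u^k-u^{k-1}\|_{L_2}^2}{2\varepsilon_k},\qquad\Gamma(u^k)\le\frac{6\|u^k-u^{k-1}\|_{L_2}}{\varepsilon_k},$$

so it also satisfies (11). In both cases $c$ can be chosen independently of $u^0$ and of the small steps $\varepsilon_k$.

**Theorem 4:** *For problem (10) and every $c>0$ there is a nonempty set $O\subset U_{ad}$, relatively open in $L_1$, with the following property. No sequence with $u^0\in O$ that satisfies (11) converges weakly to an extremal. If in addition $\Gamma(u^k)\to0$, the sequence has no weak limit.*

**Proof:** 1. For fixed $u_2$ the functional $W$ is convex in $(u_1,u_3)$ and has minimum 0. For $r=0$ take $u_1=0$. For $r>0$ take $u_1=-\cos(t/r)$ and $u_3=\sin(1/r)$, which gives $\xi=\xi_r:=r^3\sin(t/r)-r^2t$. Hence $\Gamma\ge W$. Replacing $u_2$ by 0 in the definition of $\Gamma$ gives $\Gamma\ge10r^{10}-O(\sqrt W)$. So every extremal has $r=0$, and $\Gamma(u^k)\to0$ implies $r_k\to0$. It therefore suffices to show that $(\theta_k)$ diverges whenever $r_k\to0$.

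For $r>0$ the difference $\eta=\xi-\xi_r$ has zero initial data and satisfies $r^2\eta''+\eta=r^2(\xi''+t)+\xi$. Variation of constants gives $|\eta(1)|\le\sqrt W/r$. Consequently

$$|\theta-\sin(1/r)|\le2\sqrt W/r^4. \tag{12}$$

2. Fix an integer $q\ge4/c$, and then a sufficiently small $r_*>0$. Let

$$O=\{u\in U_{ad}:\ 0<r<r_*,\ J(u)<r^8/128\}.$$

This open set contains the minimizers from part 1 with $0<r<r_*$. Assume $r_k\to0$. Let $u^i\in O$ and $\rho=r_i$. Define $\rho'$ by $1/\rho'=1/\rho+(q+1)\pi$, and let $j>i$ be the first index with $r_j\le\rho'$.

For $k>i$, (11) gives $|r_k-r_{k-1}|\le d_k\le\rho^4/\sqrt c$. Since $r_*$ is small, it follows that

$$r_k^8\ge\rho^8/2\quad(i\le k\le j),\qquad |1/r_k-1/r_{k-1}|\le1/2\quad(i<k\le j).$$

In particular $J_k\le r_k^8/64$ for $i\le k\le j$, and (12) yields $|\theta_k-\sin(1/r_k)|\le1/4$ for these indices.

Let $l$ be the last index in $[i,j)$ with $r_l\ge\rho$. Between $l$ and $j$ the numbers $1/r_k$ pass $q+1$ consecutive points of $\pi/2+\pi\mathbf Z$, in steps of at most $1/2$. Since $\cos(1/2)>3/4$, at the first passages $\theta_k$ is alternately at least $1/2$ and at most $-1/2$. Therefore $\sum_{l<k\le j}d_k\ge q$.

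3. Suppose $u^j\notin O$. Then $J_j\ge r_j^8/128\ge\rho^8/256$. For $l<k\le j$ we have $r_k<\rho$, and so

$$\Gamma(u^k)\ge J_k-r_k^{10}\ge\rho^8/256-\rho^{10}\ge\rho^8/512 .$$

Summing (11) gives $J_i\ge cq\rho^8/512\ge\rho^8/128$, contrary to $u^i\in O$.

Hence $u^j\in O$, and part 2 can be repeated indefinitely, starting from $i=0$. Each of the inequalities $\theta_k\ge1/2$ and $\theta_k\le-1/2$ thus holds infinitely often. ∎
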